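# Sharp volume bounds for covariance-based conformal regions under infinite-variance Student laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henderson, Mazoyer and Gamboa build conformal ellipsoids from the empirical covariance. They prove that these are asymptotically no larger than conformal balls for elliptical data with a decreasing generator and enough moments. We determine how far this extends to heavy tails. Consider Student data with $\nu\in[1,2)$ degrees of freedom, an output dimension $\ell\to\infty$, and a sample much larger than the total dimension. We show that their ellipsoid is exponentially larger than the oracle ellipsoid, and we compute the exponent. We then prove that every valid region whose score uses the sample only through its mean and covariance loses a factor $(2/\nu-o(1))^{\ell/2}$ in volume, in the worst case over location and scatter. A new explicit conformal ellipsoid, tuned with $\nu$, attains this exponent in probability. For Cauchy data without covariates, the losses of the two ellipsoids are $(e+o(1))^{\ell/2}$ and $(2+o(1))^{\ell/2}$. In fixed dimension at least two, for strictly decreasing generators, we give a necessary and sufficient tail condition for the loss of the original ellipsoid to vanish.

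**Keywords** Conformal prediction, confidence ellipsoid, heavy tails, minimax lower bound

## 1 Introduction

Conformal inference turns any score into a prediction region with finite-sample coverage. The score determines the size of that region. For multivariate outputs, a natural choice is to standardise the residuals by their empirical covariance [15].

Henderson, Mazoyer and Gamboa [12] apply this idea to the vector $V=(X,R)\in\mathbb R^{k+\ell}$ formed by the input and the residual. Their method, conformal conditional linear expectation (CCLE), gives an explicit ellipsoid $\mathcal F_\alpha^n$. Under moment assumptions it converges to an oracle ellipsoid $\mathcal F_\alpha^\infty$. For elliptical laws with a decreasing generator, the oracle is no larger than the limiting conformal ball $\mathcal B_\alpha^\infty$. In [13], the authors expect part of their theory to hold even when $\mathbb E\|V\|=\infty$, point to an experiment on Cauchy data, and leave the heavy-tailed case open.

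We show that the volume comparison fails there, and that no other use of the empirical mean and covariance recovers the oracle volume for all parameters. Call a region *covariance-based* if it is a sublevel set of a score that depends on the calibration sample only through these two statistics. Its shape is arbitrary, and its threshold may use all the data. The next statement collects Proposition 3.1 and Theorems 4.2 and 4.3 in the Student case.

**Theorem 1.1.** *Let $V_1,\dots,V_{n+1}$ be i.i.d. multivariate Student vectors in dimension $p=k+\ell$, with location $\mu$, scatter $\Sigma$ and $\nu\in[1,2)$ degrees of freedom. Fix $\alpha\in(0,1)$, set $\gamma=2/\nu$, and let $\ell\to\infty$ and $n/p\to\infty$.*

- *If $k/p\to\kappa$, then $\mathrm{Vol}(\mathcal F_\alpha^n)/\mathrm{Vol}(\mathcal F_\alpha^\infty)=(\Psi(\gamma,\kappa)+o_{\mathbb P}(1))^{\ell/2}$, where*
$$\Psi(\gamma,\kappa)=\frac{1-\kappa^\gamma}{1-\kappa}\Big(e\,\kappa^{\kappa/(1-\kappa)}\Big)^{\gamma-1},\qquad \Psi(\gamma,0)=e^{\gamma-1},\qquad\Psi(\gamma,1)=\gamma. \tag{1}$$
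- *Let $\mathcal C_n$ be covariance-based, with coverage at least $1-\alpha$ for all $(\mu,\Sigma)$, and let $0<\gamma'<\gamma$. For suitable $(\mu_n,\Sigma_n)$, the probability that $\mathrm{Vol}(\mathcal C_n)/\mathrm{Vol}(\mathcal F_\alpha^\infty)>\gamma'^{\,\ell/2}$ has a positive limit inferior.*
- *There is an explicit covariance-based ellipsoid, depending on $\nu$ and valid for exchangeable data, whose volume ratio is $(\gamma+o_{\mathbb P}(1))^{\ell/2}$ uniformly in $(\mu,\Sigma)$.*

For centred spherical data the oracle is the ball. On spherical Cauchy residuals with $k=0$, CCLE is therefore larger than the ball by $e^{\ell/2+o(\ell)}$, however fast $n$ grows. In fixed dimension, Theorem 4.1 locates the exact boundary: the loss vanishes if and only if the truncated second moment is slowly varying.

We now discuss related work. Fan and Sesia [10] observed that scaling by sample standard deviations gives unstable conformal volumes under infinite variance. The methods of [5, 11] learn a shape from the individual observations, so they fall outside our class. We know of no earlier volume lower bound for this class.

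Several ingredients have precedents.

- Sums of random rank-one matrices with stable weights have free stable limiting spectra [2, 6].
- Losses of the sample covariance for elliptical data with $n$ proportional to $p$ are studied in [3, 9]. Our leave-one-out computation is of the kind used in [9].
- Regression with infinite-variance elliptical covariates is analysed in [1]. The noise there is independent of the covariates, whereas here they share a radial factor.
- The integrals that produce $\gamma$ also appear in kernel interpolation with a power-law spectrum [18].
- Reweighting a Cholesky factor is an idea of James and Stein [14]. The reduction by the triangular group is the Hunt–Stein argument [4, 16]; see [8] for the use of this group in Gaussian prediction.

The main additional difficulty is that the resulting pivot is not Gaussian and has no explicit density. We bound its mass on arbitrary sets by revealing the data one coordinate at a time.

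Section 2 sets up the problem, Section 3 constructs the new ellipsoid, and Section 4 states the asymptotic results. Section 5 describes their limits. The proofs are in Appendices A to C.

## 2 Background

We observe $V_i=(X_i,R_i)\in\mathbb R^k\times\mathbb R^\ell$ for $i\le n$, together with $X_{n+1}$. Here $R_i$ is the residual of a fixed predictor. We seek a set $\mathcal C\subset\mathbb R^\ell$ with $\mathbb P(R_{n+1}\in\mathcal C)\ge1-\alpha$. Put $n_\alpha=\lceil(1-\alpha)(n+1)\rceil$, and assume $n_\alpha\le n$ and $p<n$. For exchangeable scores $S_1,\dots,S_{n+1}$, the last is at most the $n_\alpha$-th smallest of the first $n$ with probability at least $1-\alpha$.

Suppose that $V_1$ has density proportional to $g((v-\mu)^\top\Sigma^{-1}(v-\mu))$, and let $\Sigma=TT^\top$ be the Cholesky factorisation. Let $r_\alpha$ be the $(1-\alpha)$-quantile of the norm of the last $\ell$ coordinates of $T^{-1}(V_1-\mu)$. The oracle ellipsoid is
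$$\mathcal F_\alpha^\infty=\Big\{r:\ \sum_{m>k}\big[T^{-1}((X_{n+1},r)-\mu)\big]_m^2\le r_\alpha^2\Big\}.$$
This definition needs no moments, and agrees with that of [12] when the variance is finite. For $(\mu,\Sigma)=(0,I)$ it gives $\mathcal B_\alpha^\infty$. We measure a region by its *inflation*
$$\mathcal I(\mathcal C)=\big(\mathrm{Vol}(\mathcal C)/\mathrm{Vol}(\mathcal F_\alpha^\infty)\big)^{2/\ell}.$$

## 3 A weighted Mahalanobis score

### 3.1 Notations

Let $\overline V$ and $\widehat\Sigma$ be the empirical mean and covariance of $V_1,\dots,V_n$. We assume that $\widehat\Sigma$ is a.s. invertible. Write $n\widehat\Sigma=LL^\top$ for the Cholesky factorisation, and $D_m=L_{mm}^2$. For a candidate $r\in\mathbb R^\ell$, set
$$z(r)=L^{-1}\big((X_{n+1},r)-\overline V\big),\qquad d_m(r)=\frac1n+\sum_{j\le m}z_j(r)^2.$$
When $r$ is omitted, it equals $R_{n+1}$.

For $0\le m\le p$, let $H_m$ be the orthogonal projector of $\mathbb R^n$ onto the span of $\mathbb 1$ and the first $m$ columns of the data matrix. Let $H_m^+(r)$ be its analogue in $\mathbb R^{n+1}$ after the row $(X_{n+1},r)$ is appended. Neither $d_k$ nor $H_k^+$ depends on $r$. The Sherman–Morrison formula gives
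$$(H_m^+)_{n+1,n+1}=\frac{d_m}{1+d_m},\qquad (H_m^+)_{ii}\le(H_m)_{ii}\quad(i\le n). \tag{2}$$

In the regression of column $m$ on $\mathbb 1$ and the preceding columns, $D_m$ is the residual sum of squares, and $\sqrt{D_m}\,z_m$ is the prediction error at $V_{n+1}$. We write $v_\ell$ for the volume of the unit ball of $\mathbb R^\ell$.

### 3.2 The score and its ellipsoid

Fix deterministic weights $a_{k+1}\ge\dots\ge a_p=1$. Put $\pi_m=a_m-a_{m+1}$, with $a_{p+1}=0$. Define
$$S_i^a(r)=\sum_{m>k}\pi_m\big(H_m^+(r)-H_k^+\big)_{ii},\qquad U_i=\sum_{m>k}\pi_m\big((H_m)_{ii}-(H_k^+)_{ii}\big),$$
for $i\le n+1$ and $i\le n$ respectively. Let $q$ be the $n_\alpha$-th smallest $U_i$, and let $t=1+d_k$. The weighted ellipsoid is
$$\mathcal F_\alpha^{n,a}=\Big\{r:\ u(r):=\sum_{m>k}a_mz_m(r)^2\le\rho\Big\},\qquad \rho=\begin{cases}qt^2/(1-qt)&\text{if }qt<1,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$

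**Proposition 3.1.** *If $V_1,\dots,V_{n+1}$ are exchangeable and $\widehat\Sigma$ is a.s. invertible, then $\mathbb P(R_{n+1}\in\mathcal F_\alpha^{n,a})\ge1-\alpha$.*

For $a\equiv1$, $S^a$ is proportional to the adjusted Mahalanobis score of [12] without ridge, and we write $\mathcal F_\alpha^n$ for the set (3). Replacing the calibration scores by upper bounds free of $r$ is their device. When $k=0$, this set is also their first ellipsoid $\mathcal E_\alpha^n$.

The maps $v\mapsto\mu+Tv$, with $T$ lower triangular with positive diagonal, leave $z$, $H_m$ and $H_m^+$ unchanged. They multiply the volumes of both $\mathcal F_\alpha^{n,a}$ and $\mathcal F_\alpha^\infty$ by $\prod_{m>k}T_{mm}$. For i.i.d. elliptical data, the law of $\mathcal I(\mathcal F_\alpha^{n,a})$ therefore does not depend on $(\mu,\Sigma)$.

## 4 Asymptotic study

### 4.1 Fixed dimension

**Theorem 4.1.** *Fix $k$ and $\ell$ with $p\ge2$. Let the $V_i$ be i.i.d. elliptical with a strictly decreasing generator $g$, and set $Z=(V_1-\mu)^\top\Sigma^{-1}(V_1-\mu)$. As $n\to\infty$, the following are equivalent.*

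1. *$\mathcal I(\mathcal F_\alpha^n)\to1$ in probability.*
2. *$\mathbb P(\mathcal I(\mathcal F_\alpha^n)>1+\varepsilon)\to0$ for every $\varepsilon>0$.*
3. *The function $x\mapsto\mathbb E[Z\mathbf 1_{Z\le x}]$ is slowly varying at infinity.*

Condition 3 covers every finite-variance law, and also the Student law with $\nu=2$. It fails for every Student law with $\nu<2$.

### 4.2 Exact volume under infinite variance

We make two assumptions.

**(H1)** $V_i=\mu+\sqrt{W_i}\,TG_i$, where all the $W_i$ and $G_i$ are independent and $G_i\sim\mathcal N(0,I_p)$. The $W_i$ have a fixed law with a positive density on $(0,\infty)$, and $\mathbb P(W>x)\sim c_Wx^{-\nu/2}$ as $x\to\infty$, with $c_W>0$ and $1\le\nu<2$.

**(H2)** $\ell\to\infty$ and $n/p\to\infty$, with $\alpha$ fixed.

Student laws correspond to $W=\nu/\chi^2_\nu$. Let $w_\alpha$ be the $(1-\alpha)$-quantile of $W$, and set
$$\gamma=2/\nu,\qquad a_m^*=(p/m)^{\gamma-1}.$$

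**Theorem 4.2.** *Assume (H1) and (H2). Let $a$ be weights as in Section 3.2 with $b_m:=a_m/a_m^*\le1$. Then*
$$\mathcal I(\mathcal F_\alpha^{n,a})=(\gamma+o_{\mathbb P}(1))\ \frac{\ell^{-1}\sum_{m>k}b_m}{\big(\prod_{m>k}b_m\big)^{1/\ell}}. \tag{4}$$
*In particular, $\mathcal I(\mathcal F_\alpha^{n,a^*})\to\gamma$ in probability. If $k/p\to\kappa$, then $\mathcal I(\mathcal F_\alpha^n)\to\Psi(\gamma,\kappa)$ in probability.*

The second factor in (4) is a ratio of arithmetic to geometric mean, so $\Psi(\gamma,\kappa)>\gamma$ for $\kappa<1$. Reweighting removes this factor. The next result shows that the first factor cannot be removed.

### 4.3 A lower bound for all covariance-based regions

A region is *covariance-based* if
$$\mathcal C_n=\{r:\ \psi_n(X_{n+1},r;\overline V,\widehat\Sigma)\le\widehat q_n\},\tag{5}$$
where $\psi_n$ is a real Borel function and $\widehat q_n\in[-\infty,\infty]$ is any measurable function of $(V_1,\dots,V_n,X_{n+1})$. Both may be chosen with knowledge of $\alpha$ and of the law of $W$.

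This class contains the conformal ball, both ellipsoids of [12] with any deterministic ridge, and the sets (3). It also contains regions obtained by nonlinear shrinkage of $\widehat\Sigma$, and boxes or nonconvex sets drawn after whitening.

**Theorem 4.3.** *Assume (H1) and (H2). For every sequence of covariance-based regions and every $\gamma'>0$,*
$$\limsup\ \inf_{\mu,\Sigma}\ \mathbb P_{\mu,\Sigma}\big(R_{n+1}\in\mathcal C_n,\ \mathcal I(\mathcal C_n)\le\gamma'\big)\le\mathbb P(W\le\gamma'w_\alpha/\gamma).\tag{6}$$
*If $\mathcal C_n$ has coverage at least $1-\alpha$ for all $(\mu,\Sigma)$, then for $\gamma'<\gamma$,*
$$\liminf\ \sup_{\mu,\Sigma}\ \mathbb P_{\mu,\Sigma}\big(\mathcal I(\mathcal C_n)>\gamma'\big)\ge\mathbb P(\gamma'w_\alpha/\gamma<W\le w_\alpha)>0.\tag{7}$$
*In that case, $\sup_{\mu,\Sigma}\mathbb E[\mathrm{Vol}(\mathcal C_n)]/\mathrm{Vol}(\mathcal F_\alpha^\infty)\ge(\gamma-o(1))^{\ell/2}$.*

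By Theorems 4.2 and 4.3, $2/\nu$ is exactly the smallest inflation that a valid covariance-based region can guarantee, in probability and uniformly in $(\mu,\Sigma)$.

### 4.4 Comparison with the ball

If a procedure is equivariant under the triangular maps of Section 3.2, the probabilities in (7) do not depend on $(\mu,\Sigma)$. The bound then holds at $(0,I)$, where it is a comparison with $\mathcal B_\alpha^\infty$.

Strong anisotropy can still favour the ellipsoid. Assume (H1) and (H2) with $k=0$, $\mu=0$ and $\Sigma$ of bounded condition number. Then $\|R_1\|^2/\mathrm{Tr}\,\Sigma-W_1\to0$ in probability, so
$$\mathcal I(\mathcal B_\alpha^\infty)\sim\frac{\mathrm{Tr}(\Sigma)/\ell}{(\det\Sigma)^{1/\ell}}.$$
For Cauchy data, CCLE beats the ball when this ratio has a limit above $e$, and loses when the limit is below $e$. For $\mathcal F_\alpha^{n,a^*}$ the threshold is $2$.

## 5 Perspectives

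The obstruction lies in the empirical mean and covariance. For fixed $p$, affine equivariant M-estimators of location and scatter are consistent without moments [19]. Fitting one on half of the sample and calibrating on the other half gives inflation tending to $1$.

Our lower bound is a worst case over all $(\mu,\Sigma)$, and it is sharp at the exponential scale. We do not determine the optimal constant when the condition number of $\Sigma$ is bounded, nor the high-dimensional behaviour for $\nu<1$. The weights $a^*$ use $\nu$, although a wrong value of $\nu$ does not affect coverage.

## Appendix A. Proof of Proposition 3.1

At $r=R_{n+1}$ the scores are exchangeable, and (2) gives $S_i^a\le U_i$ for $i\le n$. Hence $S_{n+1}^a\le q$ with probability at least $1-\alpha$. By (2) and summation by parts,
$$S_{n+1}^a=\sum_{m>k}\pi_m\frac{d_m-d_k}{(1+d_k)(1+d_m)},\qquad\sum_{m>k}\pi_m(d_m-d_k)=u.\tag{8}$$
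Since all weights are at least $1$, we have $1+d_m\le t+u$. Thus $S_{n+1}^a\ge u/(t(t+u))$. So $S_{n+1}^a\le q$ implies $u(1-qt)\le qt^2$, and hence $u\le\rho$. ∎

## Appendix B. Least squares under infinite variance

Assume (H1) with $(\mu,\Sigma)=(0,I)$. The letters $c,C$ denote positive constants independent of $n,k,\ell,m$. Put $\beta=1/\gamma$ and
$$\theta_m=\Big(\frac{\sin\pi\beta}{\pi\beta\,c_W}\,\frac mn\Big)^\gamma,\qquad\delta_m=\frac m{\theta_m}.$$
Then $\delta_m/\delta_p=a_m^*$. Since $\gamma\le2$, we also have
$$\theta_m\ge c(m/n)^2,\qquad\delta_m\le Cn^2m^{1-\gamma}.\tag{9}$$

Let $\mathbf W=\mathrm{diag}(W_1,\dots,W_n)$, and let $\mathbf G$ be the $n\times m$ matrix whose rows are the first $m$ coordinates of $G_1,\dots,G_n$. Vectors multiplied by matrices with $m$ columns are truncated in the same way. Define
$$M_m=\mathbf G^\top\mathbf W\mathbf G,\qquad K_m=\mathbf W\mathbf GM_m^{-1},\qquad\Pi_m=\mathbf W-\mathbf W\mathbf GM_m^{-1}\mathbf G^\top\mathbf W.$$

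**Lemma B.1.** *If $n\ge Cm$, there is an event $\Omega_m$ of probability at least $1-Ce^{-cm}$ on which*
$$\|M_m^{-1}\|\le C/\delta_m,\qquad\|K_m\|^2\le C/m,\qquad\mathrm{Tr}\,\Pi_m\le C\delta_m.\tag{10}$$
*It is determined by $(\mathbf W,\mathbf G)$ and is invariant under sign changes of the rows of $\mathbf G$. If $m\to\infty$ and $n/m\to\infty$, then in probability*
$$\mathrm{Tr}(M_m^{-1})/\theta_m\to1,\qquad\|K_m\|_F^2\to\gamma-1.\tag{11}$$

*Proof.* Put $w_i=\theta_mW_i$ and $A=M_m/\delta_m=m^{-1}\sum_iw_iG_iG_i^\top$. Let $A_i$ be this sum without its $i$-th term. For every $x>0$, the quantity $(n/m)\mathbb P(w_i>x)$ is at most $Cx^{-\beta}$. As $n/m\to\infty$, it tends to $\Lambda((x,\infty))$, where
$$\Lambda(dw)=\pi^{-1}\sin(\pi\beta)\,w^{-1-\beta}\,dw.$$

*Step 1: the event.* Choose a small constant $c_0$ and a large constant $C_0$, and let $J=\{i:w_i>C_0\}$. By Bernstein's inequality, with probability at least $1-Ce^{-cm}$,
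$$\#\{i:w_i\ge c_0\}\ge4m,\qquad|J|\le m/2,\qquad\sum_{i\notin J}w_i\le Cm.$$
Given such weights, select two disjoint blocks of $2m$ indices with $w_i\ge c_0$.

We use two standard bounds for an $N\times d$ standard Gaussian matrix $\Gamma$ (see [7]). If $N\ge2d$, its smallest singular value is at least $c\sqrt N$ with probability at least $1-e^{-cN}$. For deterministic $B$, we have $\|B\Gamma\|\le\|B\|_F+2\sqrt d\,\|B\|$ with probability at least $1-e^{-d/2}$.

It follows that, with probability at least $1-Ce^{-cm}$, each block contributes at least $cI$ to $A$, and
$$\mathbf G_J\mathbf G_J^\top\succeq cmI,\qquad M':=\sum_{i\notin J}W_iG_iG_i^\top\preceq C\delta_mI.$$
Let $\Omega_m$ be the intersection of all these events. It is invariant under sign changes. On it, $A\succeq A_i\succeq cI$ for every $i$, which gives the first bound in (10).

*Step 2: the other bounds.* Let $x$ be a unit vector and $y=K_mx$, so that $\mathbf G^\top y=x$. On $\Omega_m$,
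$$\|y_{J^c}\|^2\le(C_0/\theta_m)\,x^\top M_m^{-1}x\le C/m,\qquad\|\mathbf G_J^\top y_J\|=\|x-M'M_m^{-1}x\|\le C.$$
The second inequality gives $\|y_J\|^2\le C/m$, so $\|K_m\|^2\le C/m$.

For any $y\in\mathbb R^n$, we have $y^\top\Pi_my=\min_x\sum_iW_i(y_i-G_i^\top x)^2$. The choice $x=\mathbf G_J^\top(\mathbf G_J\mathbf G_J^\top)^{-1}y_J$ cancels the terms in $J$. Average over $y\sim\mathcal N(0,I_n)$, for which $\mathbb E_y\|x\|^2\le C$. This gives
$$\mathrm{Tr}\,\Pi_m\le\sum_{i\notin J}W_i+C\|M'\|\le C\delta_m.$$

*Step 3: the limits.* If $\phi$ is piecewise continuous and $|\phi(w)|\le C\min(w,1)$, then $m^{-1}\sum_i\phi(w_i)\to\int\phi\,d\Lambda$ in probability. Indeed, the mean converges and the variance is $O(1/m)$. Beta integrals give
$$\int\frac{sw}{1+sw}\,d\Lambda=s^\beta,\qquad\int\frac w{(1+w)^2}\,d\Lambda=\beta,\qquad\int\frac{w^2}{(1+w)^2}\,d\Lambda=1-\beta.\tag{12}$$

For $j=1,2$, put $\tau_j=m^{-1}\mathrm{Tr}A^{-j}$ and $\chi_{ij}=m^{-1}G_i^\top A_i^{-j}G_i$. We have $A^{-1}G_i=A_i^{-1}G_i/(1+w_i\chi_{i1})$. Expanding $\mathrm{Tr}(A^{-1}A)$, $\mathrm{Tr}(A^{-2}A)$ and $\|K_m\|_F^2$ gives
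$$1=\frac1m\sum_i\frac{w_i\chi_{i1}}{1+w_i\chi_{i1}},\qquad\tau_1=\frac1m\sum_i\frac{w_i\chi_{i2}}{(1+w_i\chi_{i1})^2},\qquad\|K_m\|_F^2=\frac1m\sum_i\frac{w_i^2\chi_{i2}}{(1+w_i\chi_{i1})^2}.\tag{13}$$

Fix $\varepsilon\in(0,1)$. On $\Omega_m$, the indices with $w_i<\varepsilon$ contribute at most $Cm^{-2}\sum_{w_i<\varepsilon}w_i\|G_i\|^2$ to each expression. This bound has mean at most $C\varepsilon^{1-\beta}$.

There are $O_{\mathbb P}(m)$ other indices. Each $G_i$ is independent of $A_i$ and of the weights. By Gaussian quadratic form concentration [17], for every $\eta>0$,
$$\mathbb P\big(|\chi_{ij}-m^{-1}\mathrm{Tr}A_i^{-j}|>\eta,\ A_i\succeq cI\ \big|\ \mathbf W\big)\le2e^{-c_\eta m}.$$
Interlacing gives $|\mathrm{Tr}A_i^{-j}-\mathrm{Tr}A^{-j}|\le C$ on $\Omega_m$. A union bound then shows that $\max_{i:w_i\ge\varepsilon}|\chi_{ij}-\tau_j|\to0$ in probability.

The first sum in (13) is increasing in each $\chi_{i1}$. By (12), for small $\varepsilon$ it can equal $1$ on the event $|\tau_1-1|>\eta$ only with asymptotic probability $O_\eta(\varepsilon^{1-\beta})$. Hence $\tau_1\to1$. Since $\tau_2\le C$ on $\Omega_m$, the other two identities become
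$$1=\beta\tau_2+o_{\mathbb P}(1),\qquad\|K_m\|_F^2=(1-\beta)\tau_2+o_{\mathbb P}(1).$$
This proves (11). ∎

Now assume (H2) as well. From here on the test point carries the index $0$ instead of $n+1$. Let $\mathcal G_m$ be generated by $W_0,\dots,W_n$ and the first $m$ coordinates of $G_0,\dots,G_n$.

When a response $y\in\mathbb R^n$ is regressed on $\mathbb 1$ and the first $m$ columns, the prediction at $V_0$ has the form $\omega_m^\top y$, where $\omega_m$ is $\mathcal G_m$-measurable. Therefore
$$\sqrt{D_m}\,z_m=V_{0m}-\sum_{i=1}^n\omega_{m-1,i}V_{im}=\sigma_mN_m,\qquad\sigma_m^2=W_0+\|\mathbf W^{1/2}\omega_{m-1}\|^2.\tag{14}$$
Here $N_m$ is standard normal, $\mathcal G_m$-measurable and independent of $\mathcal G_{m-1}$. In particular the $N_m$ are i.i.d. Set
$$\lambda_m=\sqrt{D_m/\delta_m},\qquad\xi_m=\sqrt{\delta_m}\,z_m=\sigma_mN_m/\lambda_m,\qquad m_0=\lceil\ell^{1/3}\rceil.$$
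Below, "uniformly" means uniformly over $m_0<m\le p$. A convergence in probability that holds along every sequence of such $m$ is uniform.

**Lemma B.2.** *Conditionally on any value of $W_0$, the following hold in probability.*

*(a) $\lambda_m\to1$ and $\sigma_m^2\to\gamma W_0$, uniformly.*

*(b) $\ell^{-1}\sum_{m>k}|\log\lambda_m|\to0$ and $\ell^{-1}\sum_{m>k}|\xi_m^2-\gamma W_0N_m^2|\to0$.*

*(c) $d_p=1/n+O_{\mathbb P}(\theta_p)$.*

*They also hold unconditionally.*

*Proof.* We fix $W_0$ and let constants depend on it. The unconditional statements follow by dominated convergence.

*Step 1: centring.* Let $H_m^0$ be the projector onto the first $m$ data columns, without $\mathbb 1$. Set
$$\eta_m=\mathbb 1^\top H_m^0\mathbb 1/n=n\overline V^\top M_m^{-1}\overline V.$$
This is nondecreasing in $m$, and $\mathbb E\eta_m=m/n$ by sign symmetry of the rows. The centred matrix $M_m^c=M_m-n\overline V\,\overline V^\top$ satisfies
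$$(1-\eta_m)M_m\preceq M_m^c\preceq M_m.\tag{15}$$
Put $\Omega_m'=\Omega_m\cap\{\eta_m\le1/2\}\in\mathcal G_m$ and $\Omega=\bigcap_{m_0\le m\le p}\Omega_m'$. Then $\mathbb P(\Omega)\to1$.

*Step 2: the residual sums of squares.* We have $1/D_m=((M_m^c)^{-1})_{mm}$. By rotation invariance, $(M_m^{-1})_{mm}$ has the law of $y^\top M_m^{-1}y/\|y\|^2$, with $y$ an independent standard Gaussian vector. By (10), (11) and Chebyshev's inequality, this equals $(1+o_{\mathbb P}(1))/\delta_m$. With (15), this gives $\lambda_m\to1$ uniformly.

Also $D_m\le y^\top\Pi_{m-1}y$ for $y=(G_{1m},\dots,G_{nm})$. Hence, for $m>m_0$,
$$\lambda_m\ge c\ \text{ on }\Omega,\qquad\mathbb E[\lambda_m^2\mid\mathcal G_{m-1}]\le C\ \text{ on }\Omega_{m-1}.\tag{16}$$

*Step 3: the prediction variances.* Without the intercept, the prediction weights would be $\omega^0=\mathbf W^{1/2}\mathbf GM_m^{-1}V_0$. They satisfy $\|\mathbf W^{1/2}\omega^0\|^2=W_0\|K_mG_0\|^2$. Given the calibration data, on $\Omega_m$, the variable $\|K_mG_0\|^2$ has mean $\|K_m\|_F^2\le C$ and variance at most $C/m$. By (11), it tends to $\gamma-1$ in $L^1$ on $\Omega_m$.

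Adding the intercept gives
$$\omega_m-\omega^0=\frac{1-\mathbb 1^\top\omega^0}{n(1-\eta_m)}\,(I-H_m^0)\mathbb 1.$$
Multiplying the rows by independent random signs $\epsilon\in\{\pm1\}^n$ preserves their law and the event $\Omega_m$. In $\mathbb 1^\top\omega^0$ and $\|\mathbf W^{1/2}(I-H_m^0)\mathbb 1\|$, it amounts to replacing $\mathbb 1$ by $\epsilon$.

Use Cauchy–Schwarz, the bound $\mathbb E\|B\epsilon\|^4\le3\|B\|_F^4$, and the identity $\|\mathbf W^{1/2}(I-H_m^0)\|_F^2=\mathrm{Tr}\,\Pi_m$. Since $\|\omega^0\|^2=V_0^\top M_m^{-1}V_0$, (9) and (10) give
$$\mathbb E\big[\|\mathbf W^{1/2}(\omega_m-\omega^0)\|^2\mathbf 1_{\Omega_m'}\big]\le\frac{12}{n^2}\,\mathbb E\big[(1+\|\omega^0\|^2)\,\mathrm{Tr}(\Pi_m)\mathbf 1_{\Omega_m}\big]\le\frac{C\delta_m}{n^2}\le Cm^{1-\gamma}.$$
Consequently
$$\mathbb E\big[|\sigma_m^2-\gamma W_0|\mathbf 1_{\Omega_{m-1}'}\big]\to0\quad\text{uniformly},\tag{17}$$
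which completes (a).

*Step 4: the terms $m>m_0$ in (b).* By (16), $|\log\lambda_m|\mathbf 1_\Omega$ is bounded in $L^2$. By (a), its mean tends to $0$ uniformly. On $\Omega$,
$$|\xi_m^2-\gamma W_0N_m^2|\le C|\sigma_m^2-\gamma W_0|N_m^2\mathbf 1_{\Omega_{m-1}'}+C|\lambda_m^{-2}-1|N_m^2\mathbf 1_\Omega.$$
The first term has uniformly vanishing mean, by (17) and the independence of $N_m$ from $\mathcal G_{m-1}$. The second is at most $CN_m^2$ and tends to $0$ in probability, so its mean also vanishes uniformly. Markov's inequality now handles these terms.

*Step 5: the first coordinates.* For $m\in\{m_0,p\}$, (15) and (9) give, on $\Omega$,
$$d_m-1/n\le4V_0^\top M_m^{-1}V_0+4\eta_m/n=O_{\mathbb P}(\theta_m+m/n^2)=O_{\mathbb P}(\theta_m).$$
This proves (c). It also gives $\sum_{m\le m_0}\xi_m^2\le\delta_1O_{\mathbb P}(\theta_{m_0})=O_{\mathbb P}(m_0^\gamma)=o_{\mathbb P}(\ell)$. Clearly $\sum_{m\le m_0}N_m^2=o_{\mathbb P}(\ell)$.

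For $m\le m_0$, we have $D_m\ge c\delta_{m_0}$ on $\Omega$, so $\lambda_m^2\ge c/m_0$. On the other hand, $D_m\le\sum_iV_{im}^2$, and the tail assumption gives $\sum_iW_i=O_{\mathbb P}(n^\gamma)$. Hence
$$\max_{m\le m_0}\mathbb E[\lambda_m^2\mid\mathcal G_{m-1}]\le\sum_iW_i/\delta_{m_0}=O_{\mathbb P}(m_0).\tag{18}$$
Thus $\sum_{m\le m_0}|\log\lambda_m|=O_{\mathbb P}(m_0\log m_0)=o_{\mathbb P}(\ell)$, which completes (b). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.2

Take $(\mu,\Sigma)=(0,I)$ and set $h_n=\gamma\delta_p^{-1}\sum_{m>k}b_m$. Since $m/p\le b_m\le1$, we have $h_n\asymp\ell\theta_p/p\to0$. Moreover $u=\delta_p^{-1}\sum_{m>k}b_m\xi_m^2$. Lemma B.2 and Chebyshev's inequality give
$$u/h_n-W_0\to0,\qquad d_p\to0\qquad\text{in probability.}\tag{19}$$

To find the calibration quantile, split $U_i=U_i'+U_i''$ with
$$U_i'=\sum_{m>k}\pi_m(H_m-H_k)_{ii},\qquad U_i''=a_{k+1}\big((H_k)_{ii}-(H_k^+)_{ii}\big)\ge0.$$
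Apply (8) with $V_i$ as the test point and the other $n-1$ observations as the calibration sample. It shows that $U_i'$ lies between $u^{(i)}/(1+d_p^{(i)})^2$ and $u^{(i)}$, where the superscript denotes the leave-one-out quantities. By (19) with $n-1$ in place of $n$, $U_i'/h_n-W_i\to0$ in probability. The law of this difference does not depend on $i$.

Both $H_k$ and $H_k^+$ have trace $k+1$, so (2) gives $\sum_iU_i''\le a_{k+1}d_k$. Also $a_{k+1}\le p/(k+1)\le\ell$. By Lemma B.2(c) and (9),
$$\frac1{nh_n}\sum_iU_i''\le\frac{Cp\,d_p}{n\theta_p}\le\frac Cp+O_{\mathbb P}(p/n)\to0.$$

For each $\varepsilon>0$, the proportion of indices with $|U_i/h_n-W_i|>\varepsilon$ therefore tends to $0$ in probability. Since $W$ has a positive density, $q/h_n\to w_\alpha$. As $t\to1$ and $q\to0$, we get $\rho/h_n\to w_\alpha$.

Finally,
$$\mathrm{Vol}(\mathcal F_\alpha^{n,a})=v_\ell\,\rho^{\ell/2}\prod_{m>k}(D_m/a_m)^{1/2},\qquad D_m/a_m=\lambda_m^2\delta_p/b_m,\qquad r_\alpha^2/\ell\to w_\alpha.$$
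Lemma B.2(b) yields (4).

For $a\equiv1$ we have $b_m=(m/p)^{\gamma-1}$. If $\kappa<1$, the arithmetic and geometric means of the $b_m$ converge to those of $x^{\gamma-1}$ on $[\kappa,1]$. These are $(1-\kappa^\gamma)/(\gamma(1-\kappa))$ and $(e\kappa^{\kappa/(1-\kappa)})^{1-\gamma}$. If $\kappa=1$, both tend to $1$. This gives (1). ∎

### C.2 Proof of Theorem 4.3

Write $z=(z_X,z_R)\in\mathbb R^k\times\mathbb R^\ell$ and $\xi=(\xi_{k+1},\dots,\xi_p)$. We first bound the mass of $\xi$ on arbitrary sets.

**Lemma C.1.** *Assume (H1) and (H2), and let $w>0$. Let $Q_n\subset\mathbb R^k\times\mathbb R^\ell$ be deterministic Borel sets whose sections $Q_n(x)$ all have volume at most $(2\pi e\gamma w)^{\ell/2}$. Then $\limsup\mathbb P(\xi\in Q_n(z_X))\le\mathbb P(W\le w)$.*

*Proof.* It suffices to show that the probability tends to $0$ conditionally on any value $W_0>w$.

Let $\varphi_s$ be the $\mathcal N(0,s)$ density, and put $y_m=\sum_i\omega_{m-1,i}V_{im}$. By (14), $\xi_m=(V_{0m}-y_m)/\lambda_m$, where $V_{0m}$ is independent of $(\mathcal G_{m-1},y_m,\lambda_m)$. So $\xi_m$ has, given $\mathcal G_{m-1}$, the positive density
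$$f_m(x)=\mathbb E\big[\lambda_m\varphi_{W_0}(\lambda_mx+y_m)\mid\mathcal G_{m-1}\big].$$
Replacing $\lambda_m$ by $1$ in this formula gives $\varphi_{\sigma_m^2}(x)$. Since $\varphi_{W_0}$ is bounded and Lipschitz,
$$f_m\le C\,\mathbb E[\lambda_m\mid\mathcal G_{m-1}],\qquad|f_m(x)-\varphi_{\sigma_m^2}(x)|\le C(1+|x|)\,\mathbb E\big[|\lambda_m-1|\mid\mathcal G_{m-1}\big].$$
By Lemma B.2(a) and (16), the last conditional expectation tends to $0$ in probability, uniformly. Using Lemma B.2(a) again, so does
$$\zeta_m:=\log f_m(\xi_m)+\tfrac12\log(2\pi\gamma W_0)+\tfrac12N_m^2.$$

For $m>m_0$, (16) gives $\zeta_m\le C+N_m^2/2$ on $\Omega$. Thus $\mathbb E[\zeta_m^+\mathbf 1_\Omega]\to0$ uniformly. By (18), $\sum_{m\le m_0}\zeta_m^+=o_{\mathbb P}(\ell)$. The law of large numbers for the $N_m^2$ now gives
$$\frac1\ell\sum_{m>k}\log f_m(\xi_m)\le-\tfrac12\log(2\pi e\gamma W_0)+o_{\mathbb P}(1).\tag{20}$$

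The vector $z_X$ is $\mathcal G_k$-measurable. Conditioning successively on $\mathcal G_{p-1},\dots,\mathcal G_k$ replaces each $\xi_m$ by a Lebesgue integration variable, so
$$\mathbb E\bigg[\frac{\mathbf 1\{\xi\in Q_n(z_X)\}}{\prod_{m>k}f_m(\xi_m)}\bigg]=\mathbb E\,\mathrm{Vol}(Q_n(z_X))\le(2\pi e\gamma w)^{\ell/2}.$$
For $w<w'<W_0$, Markov's inequality gives
$$\mathbb P(\xi\in Q_n(z_X))\le(w/w')^{\ell/2}+\mathbb P\Big(\prod_{m>k}f_m(\xi_m)>(2\pi e\gamma w')^{-\ell/2}\Big).$$
Both terms tend to $0$, the second by (20). ∎

*Proof of Theorem 4.3.* *Step 1: change of coordinates.* Let $\mathcal T$ be the group of maps $\mathsf g:v\mapsto\mu+Tv$, with $T$ lower triangular with positive diagonal. It parametrises $(\mu,\Sigma)$. Generate the data as the image under $\mathsf g$ of a standard sample. Compute $z$, $D_m$ and the map $\widehat{\mathsf g}:v\mapsto\overline V+Lv$ from that standard sample.

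The mean and covariance of the actual data are then encoded by $\mathsf g\widehat{\mathsf g}$, and the actual test point is $\mathsf g\widehat{\mathsf g}(z)$. The score in (5) thus takes the form $\widetilde\psi(\mathsf g\widehat{\mathsf g},z_X,z_R)$, for a Borel function $\widetilde\psi$ that does not depend on $\mathsf g$.

Put $Q_s(\mathsf h,x)=\{y:\widetilde\psi(\mathsf h,x,y)\le s\}$ and $\widehat Q=Q_{\widehat q_n}(\mathsf g\widehat{\mathsf g},z_X)$. The test residual is covered exactly when $z_R\in\widehat Q$, and
$$\mathcal I(\mathcal C_n)^{\ell/2}=\frac{\mathrm{Vol}(\widehat Q)\prod_{m>k}D_m^{1/2}}{v_\ell r_\alpha^\ell}.$$

Fix $w>\gamma'w_\alpha/\gamma$ and set $v=(2\pi e\gamma w)^{\ell/2}\prod_{m>k}\delta_m^{-1/2}$. We have $(v_\ell r_\alpha^\ell)^{2/\ell}\to2\pi ew_\alpha$. By Lemma B.2(b), $\mathcal I(\mathcal C_n)\le\gamma'$ implies $\mathrm{Vol}(\widehat Q)\le v$, outside an event of vanishing probability that does not depend on $\mathsf g$.

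*Step 2: removing the threshold.* Define
$$Q^*(\mathsf h,x)=\big\{y:\ \mathrm{Vol}\big(Q_{\widetilde\psi(\mathsf h,x,y)}(\mathsf h,x)\big)\le v\big\}.$$
This set is jointly Borel by Fubini's theorem. It is the union of those nested sets $Q_s(\mathsf h,x)$ whose volume is at most $v$, so its own volume is at most $v$. Uniformly in $\mathsf g$, the probability in (6) is at most $\Phi(\mathsf g)+o(1)$, where
$$\Phi(\mathsf g)=\mathbb P\big(z_R\in Q^*(\mathsf g\widehat{\mathsf g},z_X)\big).$$

*Step 3: removing the statistics.* The group $\mathcal T$ is solvable, hence amenable. By Reiter's condition [4], there are probability measures $\mathsf P_j$ on $\mathcal T$ with the following property. For every $\mathsf h\in\mathcal T$, the total variation distance between $\mathsf P_j$ and its image under $\mathsf g\mapsto\mathsf g\mathsf h$ tends to $0$ as $j\to\infty$.

Fix $n$ and apply this with $\mathsf h=\widehat{\mathsf g}$, conditionally on the standard sample. Dominated convergence gives
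$$\int\Phi\,d\mathsf P_j-\int\mathbb P\big(z_R\in Q^*(\mathsf g,z_X)\big)\,\mathsf P_j(d\mathsf g)\xrightarrow[j\to\infty]{}0.$$
Therefore $\inf_{\mathsf g}\Phi(\mathsf g)\le\sup_{\mathsf h}\mathbb P(z_R\in Q^*(\mathsf h,z_X))$.

*Step 4: conclusion.* Choose deterministic $\mathsf h_n$ within $1/n$ of this supremum. In the coordinates $\xi_m=\sqrt{\delta_m}z_m$, the sets $Q^*(\mathsf h_n,x)$ have volume at most $(2\pi e\gamma w)^{\ell/2}$. Lemma C.1 bounds the left side of (6) by $\mathbb P(W\le w)$. Letting $w\downarrow\gamma'w_\alpha/\gamma$ proves (6).

Subtracting (6) from the coverage bound $1-\alpha=\mathbb P(W\le w_\alpha)$ gives (7). The bound on the expected volume follows from (7), since $\gamma'<\gamma$ is arbitrary. ∎

### C.3 Proof of Theorem 4.1

Take $(\mu,\Sigma)=(0,I)$. Put $M=\sum_{i=1}^nV_iV_i^\top$ and $\Gamma_n=\mathrm{Tr}M$. O'Brien [20] proved that, for i.i.d. positive variables $Z_i$, the ratio $\max_{i\le n}Z_i/\sum_{i\le n}Z_i$ tends to $0$ in probability if and only if $\mathbb E[Z\mathbf 1_{Z\le x}]$ is slowly varying.

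Given the norms $\|V_i\|$, the directions are independent and uniform. Hence
$$\mathbb E\Big\|\frac M{\Gamma_n}-\frac Ip\Big\|_F^2=\Big(1-\frac1p\Big)\mathbb E\frac{\sum_i\|V_i\|^4}{\Gamma_n^2},\qquad\mathbb E\frac{n\|\overline V\|^2}{\Gamma_n}=\frac1n.$$
The ratio $\sum_i\|V_i\|^4/\Gamma_n^2$ lies between $\max_i\|V_i\|^2/\Gamma_n$ and its square. Since $n\widehat\Sigma=M-n\overline V\,\overline V^\top$ and $p\ge2$, condition 3 is equivalent to
$$\widehat\Sigma/\mathrm{Tr}\,\widehat\Sigma\to I/p\quad\text{in probability.}\tag{21}$$

*3 implies 1.* Slow variation gives $\mathbb E\|V_1\|<\infty$. Thus $\overline V\to0$ and $\Gamma_n/n^2\to0$. Set $h_n=p/\Gamma_n$, which tends to $0$. By (21), $\sqrt{h_n}L\to I$. Therefore $u/h_n-\|R_0\|^2\to0$ and $d_p=1/n+O_{\mathbb P}(h_n)$.

Split $U_i$ as in Section C.1. Leaving out $V_i$ changes $\Gamma_n$ by a factor tending to $1$, so $U_i'/h_n-\|R_i\|^2\to0$ in probability. Also $(nh_n)^{-1}\sum_iU_i''\le d_k/(nh_n)\to0$. It follows that $\rho/h_n\to r_\alpha^2$. Since $h_nD_m\to1$, the volume tends to $v_\ell r_\alpha^\ell$.

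*1 implies 2* is immediate.

*2 implies 3.* Write $F=\mathcal F_\alpha^n$ and $B=\mathcal B_\alpha^\infty$. The conditional density $f$ of $R_0$ given $X_0$ is a strictly decreasing function of $\|r\|$. Let $f_\alpha$ be its value on $\partial B$. When $F$ has finite volume,
$$\Delta_n:=\int_Ff-\int_Bf=f_\alpha\big(\mathrm{Vol}F-\mathrm{Vol}B\big)-\int_{F\triangle B}|f-f_\alpha|.$$
We have $|\Delta_n|\le1$, and $\mathbb E\Delta_n\ge0$ by Proposition 3.1. Condition 2 gives $\Delta_n^+\to0$ in probability. Hence $\Delta_n\to0$ in $L^1$, and the last integral tends to $0$ in probability.

The integrand $|f-f_\alpha|$ is bounded away from zero outside any neighbourhood of $\partial B$. So $\mathrm{Vol}(F\triangle B)\to0$ in probability. For convex bodies this implies Hausdorff convergence. The centre of $F$ therefore tends to $0$, and its normalised shape matrix tends to the identity.

The centre is $\overline R+\widehat A(X_0-\overline X)$, where $\widehat A$ is the empirical regression matrix. The vector $X_0$ has a density and is independent of the calibration sample. Evaluating the centre at $k+1$ independent copies of $X_0$ shows that $\widehat A\to0$. The shape matrix is proportional to the Schur complement $\mathcal A_n$ of the $X$ block in $\widehat\Sigma$, so $\mathcal A_n/\mathrm{Tr}\mathcal A_n\to I/\ell$.

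The last $\ell$ rows of $\widehat\Sigma^{-1}$ are $\mathcal A_n^{-1}(-\widehat A,\ I)$. Thus $P=\widehat\Sigma^{-1}/\mathrm{Tr}\,\widehat\Sigma^{-1}$ satisfies $P_{p1}\to0$ in probability. By rotation invariance, $x^\top Py\to0$ for every fixed orthonormal pair $(x,y)$. The pairs $(e_i,e_j)$ and $(e_i\pm e_j)/\sqrt2$ give $P\to I/p$, which implies (21). ∎
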